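# Scattering phase shifts and transmission eigenvalues in the unitary class: Exact crossover statistics for isotropic scatterers, coupled cavities and disordered wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all large-$N$ limits of the local phase shift statistics of a $2N\times2N$ scattering matrix that is isotropic and has no time reversal symmetry. For given transmission eigenvalues $T_j$ with a finite, nonzero limiting conductance, the limit is a Pfaffian point process. Its kernel consists of the sine kernel and the sine transforms of $D$ and $1/D$, where $D(u)=\lim\prod_j[1+T_j(u^2-1)]$ is the generating function of the transmitted charge. Dyson's Brownian crossover $2\times$CUE $\to$ CUE is the special case of Poissonian charge statistics. The relation can be inverted: at bounded conductance, the phase shifts of a single sample determine all its transmission eigenvalues, with errors that tend to zero in probability. For the isotropic (DMPK) model of a thick wire whose length is proportional to the localization length, we express all limiting correlation functions of the phase shifts through the heat kernels of the sphere and the hyperbolic plane. Within this model, this solves the crossover observed numerically by Jalabert and Pichard. The limiting law is singular with respect to every mixture of Brownian crossovers.

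## I. Introduction

A quantum scatterer with two $N$-channel leads has two natural spectra. The $N$ transmission eigenvalues $T_j$ govern transport, beginning with the conductance $g=\sum_jT_j$. The $2N$ eigenvalues $e^{i\theta_j}$ of the scattering matrix $S$ define the phase shifts, whose Wigner–Dyson correlations are a standard signature of chaotic scattering [3].

Jalabert and Pichard [2] studied the phase shifts of a disordered wire numerically. In a magnetic field they found the correlations of one circular unitary ensemble (CUE) for a metallic wire, and those of two independent CUEs for a strongly localized one. The standard model for such a crossover is Dyson's Brownian motion [4], solved for this initial condition by Pandey and Shukla [5] (see [6] for the Hermitian analogue). It is natural to ask whether it describes the wire.

This question was one motivation for the work of Frahm and Pichard [1]. They pointed out that no simple method was available for relating the $\theta_j$ to the $T_j$. They therefore compared two ensembles through their transmission eigenvalues. The first was Dyson's "$S$-Brownian motion", which they applied to two coupled cavities. The second was the "$M$-Brownian motion" of the transfer matrix of a wire, governed by the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [7,8]. The transmission eigenvalues of the latter ensemble are now well understood [1,9,10], including their rigorous local limits [11]. To our knowledge, its phase shift correlations in the crossover regime have not been calculated. For the related model of coupled Wigner matrices, Stone, Yang and Yin [12] proved the two extreme behaviors and left the critical regime open.

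We give here the relation between the two spectra. At finite conductance, the limiting phase shifts form an explicit Pfaffian process that depends on *all* the transmission eigenvalues and determines them. The crossover is therefore an infinite-dimensional family, in which Dyson's Brownian motion is a single curve. Neither a wire nor a point contact with a fixed number of channels lies on this curve. Throughout, we assume the unitary class, leads of equal width, and isotropy.

Several ingredients have earlier sources. The function $D$ is the counting function of Levitov and Lesovik [13]. Ratios $D(v)/D(u)$ are the channel factors of supersymmetric calculations [14], and similar factors occur in parametric correlations under a local perturbation [15]. That local and global couplings give different transitions was observed numerically in [16]. When only finitely many $T_j$ are nonzero, our limit of spherical functions is a case of a theorem of Okounkov and Olshanski [18]. We need it uniformly in $T$, and prove it by a different method. The determinant identities (2.9) and (4.8) are of the Giambelli type studied in [19].

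The paper has four main sections. Section II gives the phase shift correlations for finite $N$ and their limit (Theorem 1). Section III solves the inverse problem (Theorem 2). Section IV treats the disordered wire (Theorem 3), and Section V compares it with coupled cavities and with the $S$-Brownian motion. Section VI contains concluding remarks. The asymptotics of the spherical functions are derived in the Appendix.

## II. Phase shift correlations for given transmission eigenvalues

### A. Parametrization, definitions and limit theorem

We call $S$ *isotropic* if its law is invariant under left and right multiplication by $H=U(N)\times U(N)$. Equivalently, it has the law of

$$
S=\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix}
\begin{pmatrix}\sqrt{1-T}&i\sqrt T\\ i\sqrt T&\sqrt{1-T}\end{pmatrix}
\begin{pmatrix}U_3&0\\0&U_4\end{pmatrix},
\tag{2.1}
$$

where the $U_i$ are Haar distributed and independent of each other and of $T=\mathrm{diag}(T_1,\dots,T_N)$. This matrix may also be read as the evolution operator of two closed chaotic cavities joined by an arbitrary contact. Unless stated otherwise, $T\in[0,1]^N$ is deterministic.

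Let $\Xi_N$ be the point process of the unfolded phase shifts $x_j=N\theta_j/\pi\in(-N,N]$. Its law is invariant under translations modulo $2N$, and its density is one. Its $k$-point correlation measure is defined by the averages $\langle\sum' f(x_{j_1},\dots,x_{j_k})\rangle$, where the prime denotes distinct indices. Densities of correlation measures are written $R_k$. Point configurations and correlation measures carry the vague topology.

The possible limits of $T$ form the space

$$
\Omega=\Big\{\omega=(T_1,T_2,\dots;g):\ 1\ge T_1\ge T_2\ge\dots\ge0,\ \ \sum_jT_j\le g<\infty\Big\},
$$

with coordinatewise convergence. The difference $\gamma=g-\sum_jT_j$ is the conductance carried by infinitely weak channels. The sets $\{g\le M\}$ are compact, so adding one point $\infty$ for $g\to\infty$ gives a compact metric space $(\overline\Omega,d)$. A finite list $T$, ordered and completed by zeros, defines a point $\omega(T)$ with $\gamma=0$. Every point of $\overline\Omega$ is the limit of a sequence $\omega(T^{(N)})$ with $T^{(N)}\in[0,1]^N$.

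For $\omega\in\Omega$ put

$$
D_\omega(u)=e^{\gamma(u^2-1)}\prod_j\big[1+T_j(u^2-1)\big],\qquad
F_\omega(u,v)=\frac{D_\omega(v)}{D_\omega(u)}\quad(0\le v\le1<u).
\tag{2.2}
$$

Thus $D_\omega(u)$ is the mean of $u^{2Q}$, where the charge $Q$ is a sum of independent Bernoulli variables of means $T_j$ and a Poisson variable of mean $\gamma$.

With $w=u^2-1$ we have $D_\omega=e^{gw}\prod_j(1+T_jw)e^{-T_jw}$ and $T_j\le g/j$. Hence $D_\omega$ is entire and depends continuously on $\omega$. It determines $\omega$, through its zeros in $w$ and its derivative at $w=0$. Moreover,

$$
0\le F_\omega(u,v)\le\frac1{1+g(u^2-1)}.
\tag{2.3}
$$

Setting $F_\infty=0$ therefore makes $F$ jointly continuous on $\overline\Omega\times(1,\infty)\times[0,1]$.

**Theorem 1.** *Let $S$ be given by (2.1) with $T=T^{(N)}$, and suppose that $\omega(T^{(N)})\to\omega\in\overline\Omega$. Then $\Xi_N$ converges in law, together with all its correlation measures, to a stationary point process $\mathbb P_\omega$. If $0<g<\infty$, its correlation functions are*

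$$
R_k(x_1,\dots,x_k)=\operatorname{Pf}\left[\begin{pmatrix}B(x_a-x_b)&K(x_a-x_b)\\-K(x_a-x_b)&-A(x_a-x_b)\end{pmatrix}\right]_{a,b=1}^k,
\tag{2.4}
$$

*where*

$$
K(x)=\frac{\sin\pi x}{\pi x},\qquad A(x)=\int_0^1D_\omega(v)\sin(\pi vx)\,dv,\qquad B(x)=\int_1^\infty\frac{\sin(\pi ux)}{D_\omega(u)}\,du .
$$

*In particular, $R_2=1-K^2+AB$. The process $\mathbb P_\infty$ is the sine process. For $g=0$, the process $\mathbb P_0$ is the superposition of two independent sine processes of density $1/2$.*

The proof occupies the rest of this section. It applies equally along subsequences of $N$.

### B. Exact correlation functions for finite $N$

The irreducible characters of $U(2N)$ are

$$
\chi_\Lambda=\frac{\det[e^{il\theta_j}]_{l\in\Lambda}}{\det[e^{il\theta_j}]_{l\in\Lambda_0}},\qquad \Lambda_0=\{\pm\tfrac12,\dots,\pm(N-\tfrac12)\},
$$

where $\Lambda\subset\mathbb Z+\frac12$ has $2N$ elements and both sets are listed in decreasing order.

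We use the classical description of the spherical functions of the complex Grassmannian [17,18]. The representation $\Lambda$ has an $H$-fixed unit vector exactly when $\Lambda=\{\pm(n+\frac12):n\in\mathcal N\}$ for a set $\mathcal N$ of $N$ nonnegative integers. This vector is unique up to a phase. Its diagonal matrix element at (2.1) is

$$
\varphi_{\mathcal N}(T)=c_{\mathcal N}\,\frac{\det[P_n(1-2T_j)]_{n\in\mathcal N}}{\det[P_m(1-2T_j)]_{0\le m<N}},\qquad\varphi_{\mathcal N}(0)=1,
\tag{2.5}
$$

where the $P_n$ are the Legendre polynomials. Averaging over $H$ projects onto the fixed vectors. Hence $\langle\chi_\Lambda(S)\rangle=\varphi_{\mathcal N}(T)$ for these $\Lambda$, and all other characters have mean zero.

The set $\mathcal N$ arises from $\{0,\dots,N-1\}$ by removing $r$ holes $m_i<N$ and adding $r$ particles $n_i\ge N$. We write $\varphi_{\mathcal N}=\varphi_{\mathbf n|\mathbf m}$ and

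$$
u_i=\frac{n_i+1/2}{N},\qquad v_i=\frac{m_i+1/2}{N}.
$$

Unitarity and the parity of $P_n$ give

$$
|\varphi_{\mathbf n|\mathbf m}|\le1,\qquad\varphi_{\mathbf n|\mathbf m}(T)=(-1)^{\sum_i(n_i-m_i)}\varphi_{\mathbf n|\mathbf m}(1-T).
\tag{2.6}
$$

Let $C(\mathbf u)$ be the $k\times2r$ matrix whose $a$-th row is

$$
(\cos\pi u_1x_a,\ \sin\pi u_1x_a,\ \dots,\ \cos\pi u_rx_a,\ \sin\pi u_rx_a).
$$

With the CUE kernel $K_N(x)=\sin(\pi x)/[2N\sin(\pi x/2N)]$, define

$$
W^N_r(\mathbf x;\mathbf u,\mathbf v)=\det\begin{pmatrix}[K_N(x_a-x_b)]_{a,b=1}^k&C(\mathbf u)\\C(\mathbf v)^{\mathsf T}&0\end{pmatrix}.
\tag{2.7}
$$

Let $W_r$ be the same determinant with $K$ in place of $K_N$. Both vanish if $2r>k$, or if two of the $u_i$ or two of the $v_i$ coincide.

For trigonometric polynomials $f_1,\dots,f_k$ of period $2N$, we claim the exact formula

$$
\Big\langle{\sum}'\prod_af_a(x_{j_a})\Big\rangle
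=\sum_{r\le k/2}\frac1{r!^2N^{2r}}\sum_{n_i\ge N}\ \sum_{0\le m_i<N}\varphi_{\mathbf n|\mathbf m}(T)\int_{(-N,N]^k}W^N_r\prod_af_a(x_a)\,dx_a .
\tag{2.8}
$$

The sum $G$ inside the left-hand average is a finite combination of characters. The characters with $\Lambda=-\Lambda$ are real, so

$$
\langle G\rangle=\sum_{\mathcal N}\varphi_{\mathcal N}(T)\,\langle G\chi_\Lambda\rangle_{\rm CUE}.
$$

Put $e_l(x)=(2N)^{-1/2}e^{i\pi lx/N}$. The product of $\chi_\Lambda$ and the CUE density is

$$
\frac1{(2N)!}\det[e_l(x_j)]_{l\in\Lambda}\ \overline{\det[e_l(x_j)]}_{\,l\in\Lambda_0}.
$$

List the holes as $(h_s)_{s\le 2r}=(m_1+\frac12,-m_1-\frac12,\dots)$, and the particles likewise as $(q_s)$. In $\det[e_l]_{\Lambda_0}$, replace each $e_{h_s}$ by $e_{h_s}+z_se_{q_s}$. The coefficient of $z_1\cdots z_{2r}$ is then $\det[e_l]_\Lambda$. No sign appears, because restoring the decreasing order permutes the positive and the negative indices in the same way.

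The modified functions are still biorthogonal to the $e_l$ with $l\in\Lambda_0$. By the usual integration theorem for determinants [20], the corresponding $k$-point function is

$$
\det\Big[K_N(x_a-x_b)+\sum_sz_se_{q_s}(x_a)\overline{e_{h_s}(x_b)}\Big].
$$

Since $2r$ is even, its coefficient of $z_1\cdots z_{2r}$ is the determinant of $[K_N(x_a-x_b)]$ bordered by the columns $e_{q_s}$, the rows $\overline{e_{h_s}}$ and a zero block. Passing to cosines and sines gives a factor $-i/N$ for each pair of columns and $i/N$ for each pair of rows. This proves (2.8).

### C. The large-$N$ limit

The following lemma is proved in the Appendix.

**Lemma.** *(i) For all $T$,*

$$
\varphi_{\mathbf n|\mathbf m}=\frac{\det\big[\varphi_{n_i|m_j}/(u_i^2-v_j^2)\big]_{i,j=1}^r}{\det\big[1/(u_i^2-v_j^2)\big]_{i,j=1}^r}.
\tag{2.9}
$$

*(ii) Fix $\delta>0$. As $N\to\infty$, we have $\varphi_{n|m}(T)-F_{\omega(T)}(u,v)\to0$, uniformly for $1+\delta\le u\le1/\delta$, $0\le m<N$ and $\sum_jT_j\le N/2$.*

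Take Schwartz functions $f_a$ with Fourier transforms supported in $[-\pi\sigma,\pi\sigma]$, and insert their periodizations in (2.8). Call the integral there $w_N(\mathbf u,\mathbf v)$. It converges uniformly to the bounded continuous function

$$
w(\mathbf u,\mathbf v)=\int_{\mathbb R^k}W_r\prod_af_a(x_a)\,dx_a .
$$

Both $w_N$ and $w$ vanish if some $u_i>1+\sigma$. Indeed, in each term of (2.7) a column containing $u_i$ is matched with a row $a\le k$. The only other factor depending on $x_a$ comes from column $a$, and its frequencies are at most $\pi$ in modulus.

The $r$-th sum in (2.8) thus has $O(N^{2r})$ nonzero terms. By (2.6), the whole expression is bounded uniformly in $N$ and $T$.

Suppose first that $\sum_jT_j\le N/2$. Discard the terms in which some $u_i<1+\delta$, or in which two $u_i$ or two $v_i$ are closer than $\delta$. They contribute $O(\delta)+o(1)$. For the remaining terms, the Cauchy determinant in (2.9) has bounded entries and is bounded away from zero. Since $F(u,v)$ is a function of $u$ times a function of $v$, the Lemma gives, uniformly,

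$$
\varphi_{\mathbf n|\mathbf m}(T)=\prod_iF_{\omega(T)}(u_i,v_i)+o(1).
$$

Letting $N\to\infty$ and then $\delta\to0$, we find that (2.8) converges to

$$
\sum_{r\le k/2}\frac1{r!^2}\int_{(1,\infty)^r}d\mathbf u\int_{(0,1)^r}d\mathbf v\ w(\mathbf u,\mathbf v)\prod_{i=1}^rF_\omega(u_i,v_i).
\tag{2.10}
$$

If instead $\sum_jT_j>N/2$ along a subsequence, then $\omega=\infty$. We apply (2.6) and make the same approximation for $1-T$. For $r\ge1$ the summand becomes $(-1)^{n_1}$ times a function that is equicontinuous in $u_1\in[1+\delta,1+\sigma]$. Pairing consecutive values of $n_1$ shows that these sums tend to zero. Since $F_\infty=0$, the limit is again (2.10).

Now choose a nonnegative test function as above with $f\ge1$ on $[0,1]$. The uniform bound on (2.8) controls every moment of the number of points in a unit interval, uniformly in $N$, $T$ and the position of the interval. By Hölder's inequality, each correlation measure has uniformly bounded mass on unit cubes. These measures are therefore relatively compact, integrals of Schwartz functions pass to the limit, and periodization has no effect on the limit.

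Products of our test functions span a dense subspace of the Schwartz space. So the correlation measures converge, and their limits depend only on $\omega$. For $g>0$, the bound (2.3) allows us to exchange the integrals in (2.10). The limits then have the bounded densities

$$
R_k(\mathbf x)=\sum_{r\le k/2}\frac1{r!^2}\int_{(1,\infty)^r}d\mathbf u\int_{(0,1)^r}d\mathbf v\ W_r(\mathbf x;\mathbf u,\mathbf v)\prod_{i=1}^rF_\omega(u_i,v_i).
\tag{2.11}
$$

For $\omega=\infty$ this equals $\det[K(x_a-x_b)]$. For $g=0$ the limit can be computed from the sequence $T=0$, where $S$ consists of two independent CUE blocks.

### D. Pfaffian form

Let $0<g<\infty$. Introduce anticommuting variables with the Berezin integral $\int\bar\eta_1\eta_1\cdots\bar\eta_k\eta_k=1$, so that $\int e^{\bar\eta M\eta}=\det M$. Set

$$
\bar\Theta(u)=\sum_{a<b}\bar\eta_a\bar\eta_b\sin\pi u(x_a-x_b),\qquad
\Theta(v)=\sum_{a<b}\eta_a\eta_b\sin\pi v(x_a-x_b).
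$$

Write $K$ also for the matrix $[K(x_a-x_b)]$. Since $W_r$ is the coefficient of $z_1\cdots z_{2r}$ in $\det[K+C(\mathbf u)\,\mathrm{diag}(z)\,C(\mathbf v)^{\mathsf T}]$,

$$
W_r=\int e^{\bar\eta K\eta}\prod_{i=1}^r\big[-\bar\Theta(u_i)\Theta(v_i)\big].
$$

With $\mathcal B=\int_1^\infty\bar\Theta(u)\,du/D_\omega(u)$ and $\mathcal A=\int_0^1\Theta(v)D_\omega(v)\,dv$, Eq. (2.11) becomes

$$
R_k=\int e^{\bar\eta K\eta}\sum_r\frac{(-\mathcal B\mathcal A)^r}{r!^2}=\int\exp\big(\bar\eta K\eta+\mathcal B-\mathcal A\big).
$$

The second equality holds because only terms with equally many $\eta$ and $\bar\eta$ contribute. This Gaussian integral is the Pfaffian (2.4).

Its entries are bounded, so Hadamard's inequality gives $R_k\le C^kk^{k/2}$. The same bound holds for $g=0$ and $g=\infty$. The limiting counts therefore have finite exponential moments, and the method of moments gives convergence in law. Theorem 1 is proved. ∎

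A diagonal argument now shows that $\mathbb P_\omega$ and its correlation measures are continuous in $\omega$. By compactness of $\overline\Omega$, the distance between the law of $\Xi_N$ and $\mathbb P_{\omega(T)}$ tends to zero uniformly in $T$, in any metric for weak convergence.

## III. Transmission eigenvalues from the phase shifts

For a probability measure $\nu$ on $\overline\Omega$, write $\mathbb P_\nu=\int\mathbb P_\omega\,\nu(d\omega)$.

**Theorem 2.** *Let $S$ be isotropic.*

*(a) The two-point function of $\mathbb P_\omega$ determines $\omega\in\overline\Omega$.*

*(b) There are measurable functions $\hat\omega_N(\theta_1,\dots,\theta_{2N})$ such that, for every $\epsilon>0$,*

$$
\sup_{T\in[0,1]^N}\operatorname{Prob}\big[d(\hat\omega_N,\omega(T))>\epsilon\big]\longrightarrow0 .
$$

*(c) If $T$ is random, $\Xi_N$ converges in law if and only if the law of $\omega(T)$ converges to some $\nu$ on $\overline\Omega$. The limit is then $\mathbb P_\nu$. Distinct measures $\nu$ give distinct limits, and mutually singular measures give mutually singular limits.*

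At bounded conductance, part (b) recovers $g$ and each $T_j$ from a single spectrum. At diverging conductance it detects only the divergence.

### A. The form factor

As in [2], define the form factor by $R_2(x)=1-\int_{\mathbb R}b(|\tau|)e^{2\pi i\tau x}d\tau$. Expanding the product of sines in $AB$ gives, for $\tau>0$,

$$
b_\omega(\tau)=(1-\tau)_+-\frac12\int_{-1}^1\operatorname{sgn}(v)\,\mathbf 1_{\{v+2\tau>1\}}\,F_\omega(v+2\tau,|v|)\,dv .
\tag{3.1}
$$

This includes the endpoint cases $b_0=(1-2\tau)_+$ and $b_\infty=(1-\tau)_+$. For finite $g$,

$$
b_\omega(\tau)=1-2\tau+4g\tau^2+O(\tau^3).
\tag{3.2}
$$

The initial slope is thus that of two uncoupled ensembles, in agreement with the small-$\tau$ behavior found in [2]. Equation (3.2) distinguishes every finite $\omega$ from $\infty$, and it determines $g$.

Suppose that $0<g<\infty$, and write $D=D_\omega$. The remaining information lies in the singularity at $\tau=1$. On $(\frac12,1)$ the form factor coincides with

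$$
\tilde b(\tau)=1-\tau-\frac12\Big(\int_0^1-\int_{1-2\tau}^0\Big)\frac{D(v)}{D(v+2\tau)}\,dv .
$$

This function is real analytic on $(\frac12,\infty)$, so $b_\omega$ determines it there.

For $\tau>1$ put $y=2\tau-2$, and let $\ell(s)=\ln D(1+s)$. Substituting $v=s-1-y$ and symmetrizing under $s\mapsto y-s$, we obtain

$$
\tilde b(\tau)-b_\omega(\tau)=\frac12\int_0^y\Big[\cosh\big(\ell(y-s)-\ell(s)\big)-1\Big]ds .
\tag{3.3}
$$

Near zero, $\ell(s)=\sum_{p\ge1}\ell_ps^p$ with $\ell_1=2g>0$. For $p\ge2$, the coefficient of $y^{p+2}$ in (3.3) is

$$
\frac{\ell_1\ell_p}{2}\int_0^1(1-2s)\big[(1-s)^p-s^p\big]ds
$$

plus a polynomial in $\ell_1,\dots,\ell_{p-1}$. The integral is positive, because its two factors have the same sign. All $\ell_p$ are therefore determined recursively. They determine $D$ and hence $\omega$, which proves (a).

### B. Self-averaging and random transmission eigenvalues

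For continuous $f$ of compact support, set $y_\omega(f)=\int fR_2$. Fix a continuous $\psi\ge0$ of compact support and unit integral. Define

$$
Y_R(f)=\frac1R\sum_{i\ne j}\psi(x_i/R)f(x_j-x_i),\qquad
\overline Y_N(f)=\frac1{2N}\sum_{i\ne j}f(x_j-x_i),
$$

where the differences in $\overline Y_N$ are taken modulo $2N$.

Under $\mathbb P_\omega$, the mean of $Y_R(f)$ is $y_\omega(f)$, and its variance tends to zero as $R\to\infty$. To see this, note that the terms of the variance with coinciding indices are $O(1/R)$. The remaining term is an average of $R_4(x_1,\dots,x_4)-R_2(x_1-x_2)R_2(x_3-x_4)$. This function is bounded. It tends to zero as the two pairs separate, because $K$, $A$ and $B$ vanish at infinity. The same is true of $\mathbb P_0$ and $\mathbb P_\infty$.

For large $N$, $\overline Y_N(f)$ is the average of $Y_R(f)$ over all translations of $\Xi_N$ modulo $2N$. If $\omega(T^{(N)})\to\omega$, Jensen's inequality and Theorem 1 give

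$$
\limsup_{N\to\infty}\big\langle(\overline Y_N(f)-y_\omega(f))^2\big\rangle\le\operatorname{Var}_{\mathbb P_\omega}Y_R(f)
$$

for every $R$. The left side is therefore zero. By compactness, $\overline Y_N(f)-y_{\omega(T)}(f)\to0$ in mean square, uniformly in $T$.

Choose a countable family $(f_i)$ that determines locally finite measures. By (a), the map $\omega\mapsto(y_\omega(f_i))_i$ is a continuous injection of the compact space $\overline\Omega$ into $\mathbb R^{\mathbb N}$. For a product metric, its inverse is uniformly continuous on the image. Fix a dense sequence in $\overline\Omega$, and let $\hat\omega_N$ be its first point whose image minimizes the distance to $(\overline Y_N(f_i))_i$ up to $1/N$. This proves (b).

For (c), let $\nu_N$ be the law of $\omega(T)$. Conditioning on $T$ shows that the law of $\Xi_N$ has the same limits as $\mathbb P_{\nu_N}$. The map $\nu\mapsto\mathbb P_\nu$ is continuous on a compact space.

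Given $\nu$ and $\nu'$, draw $\omega$ from $(\nu+\nu')/2$ and then a configuration from $\mathbb P_\omega$. Along some sequence $R\to\infty$, we have $Y_R(f_i)\to y_\omega(f_i)$ almost surely for all $i$. Thus one measurable function of the configuration recovers $\omega$ under both mixtures. This gives injectivity and the preservation of singularity, and (c) follows. ∎

## IV. Application to disordered wires

### A. Phase shifts of the $M$-Brownian motion ensemble

In this ensemble $S$ is isotropic. The variables $\lambda_j=(1-T_j)/T_j$ start at zero and diffuse with the generator

$$
\mathcal L=4\sum_j\Delta^{-2}\,\partial_j\,\lambda_j(1+\lambda_j)\,\Delta^2\,\partial_j,\qquad\Delta=\prod_{i<j}(\lambda_i-\lambda_j).
\tag{4.1}
$$

The time is $t=L/(2\xi)$, where $L$ is the length of the wire, $\xi=2Nl$ its localization length and $l$ the mean free path. Put $\varepsilon_m=(2m+1)^2$ and $d\mu(\kappa)=\frac\kappa2\tanh\frac{\pi\kappa}2\,d\kappa$, and define

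$$
G^S_s(v)=\sum_{m\ge0}(2m+1)P_m(2v^2-1)e^{-\varepsilon_ms},\qquad
G^M_s(u)=\int_0^\infty P_{(i\kappa-1)/2}(2u^2-1)\,e^{-\kappa^2s}\,d\mu(\kappa).
$$

These are the heat kernels at time $4s$ of the sphere and the hyperbolic plane, multiplied by $4\pi e^{-s}$ and $4\pi e^{s}$ respectively. They are the one-particle propagators of the two ensembles of [1]. Both enter the result, through

$$
\Phi_t(u,v)=4(u^2-v^2)\int_0^tG^S_s(v)\,G^M_s(u)\,ds .
\tag{4.2}
$$

**Theorem 3.** *In the $M$-Brownian motion ensemble, let $N\to\infty$ and $L/(2\xi)\to t\in[0,\infty]$.*

*(a) If $t=0$, then $\Xi_N$ converges in law to $\mathbb P_\infty$. If $t=\infty$, it converges to $\mathbb P_0$.*

*(b) If $0<t<\infty$, it converges to a mixture $\mathbb P_{\nu_t}$. The correlation functions of the limit are given by (2.11), with $\prod_iF_\omega(u_i,v_i)$ replaced by*

$$
\frac{\det\big[\Phi_t(u_i,v_j)/(u_i^2-v_j^2)\big]_{i,j=1}^r}{\det\big[1/(u_i^2-v_j^2)\big]_{i,j=1}^r}.
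\tag{4.3}
$$

*In particular,*

$$
R_2(x)=1-K(x)^2+\int_1^\infty du\int_0^1dv\ \Phi_t(u,v)\sin(\pi ux)\sin(\pi vx).
\tag{4.4}
$$

*(c) For $0<t<\infty$, the measure $\nu_t$ is concentrated on $\{\gamma=0,\ 0<g<\infty\}$.*

We begin with (a). Applying (4.1) to a function of the conductance gives

$$
\mathcal Lf(g)=-4g^2f'(g)+4f''(g)\sum_jT_j^2(1-T_j).
$$

Hence $\partial_t\langle g\rangle\le-4\langle g\rangle^2$ and $\mathcal L(1+g)^{-1}\le5$. It follows that

$$
\langle g\rangle\le\frac1{4t},\qquad\Big\langle\frac1{1+g}\Big\rangle\le\frac1{N+1}+5t .
\tag{4.5}
$$

Together with Theorem 2(c), these bounds prove (a).

### B. Averages of the counting function for finite $N$

We use the solution of Beenakker and Rejaei [8] in the form given in [1, Sec. IV] and [9]. The joint density of the $\lambda_j$ is $\frac1{N!}\det[Q_m(\lambda_j)]\det[h_m(\lambda_j)]$, with $0\le m<N$ and

$$
Q_m(\lambda)=P_m(1+2\lambda)e^{-\varepsilon_mt},\qquad
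h_m(\lambda)=\int_0^\infty L_m(\kappa)P_{(i\kappa-1)/2}(1+2\lambda)e^{-\kappa^2t}d\mu(\kappa).
$$

Here $L_m(\kappa)=\prod_{p<N,\,p\ne m}(\kappa^2+\varepsilon_p)/(\varepsilon_p-\varepsilon_m)$, and $\int_0^\infty Q_nh_m\,d\lambda=\delta_{nm}$. We also take from [1] the identity

$$
\frac{(-1)^m\pi L_m(\kappa)}{\cosh(\pi\kappa/2)}=\frac{4(2m+1)}{\kappa^2+\varepsilon_m}\,a_N(m,\kappa),\qquad
a_N(m,\kappa)=\frac{|\Gamma(N+\frac12+\frac{i\kappa}2)|^2}{\Gamma(N-m)\Gamma(N+m+1)} .
\tag{4.6}
$$

The inequality $|\Gamma(x+iy)|\le\Gamma(x)$ and the logarithmic convexity of $\Gamma$ give $0<a_N\le1$. For fixed $m$ and $\kappa$, we have $a_N\to1$.

In the present variables, $F_{\omega(T)}(u,v)=\prod_j(\lambda_j+v^2)/(\lambda_j+u^2)$. Interpolate the function $1/(\lambda+u^2)$ at the nodes $\lambda_j$ by a polynomial of degree less than $N$. The interpolation error at $\lambda=-v^2$ is $F_{\omega(T)}(u,v)/(u^2-v^2)$. Taking a Schur complement therefore gives

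$$
\det\begin{pmatrix}Q_m(\lambda_j)&(\lambda_j+u_i^2)^{-1}\\Q_m(-v_p^2)&(u_i^2-v_p^2)^{-1}\end{pmatrix}
=\det[Q_m(\lambda_j)]\,\det\Big[\frac1{u_i^2-v_p^2}\Big]\prod_{i=1}^rF_{\omega(T)}(u_i,v_i).
\tag{4.7}
$$

The rows on the left are indexed by $j\le N$ and $p\le r$, and the columns by $m<N$ and $i\le r$.

Integrate (4.7) against $\det[h_m(\lambda_j)]/N!$. By biorthogonality, the upper left block becomes the identity. For distinct $u_i$ and distinct $v_i$, a second Schur complement yields

$$
\Big\langle\prod_{i=1}^rF_{\omega(T)}(u_i,v_i)\Big\rangle=\frac{\det\big[\Phi^N_t(u_i,v_j)/(u_i^2-v_j^2)\big]}{\det\big[1/(u_i^2-v_j^2)\big]},
\tag{4.8}
$$

where

$$
\Phi^N_t(u,v)=\langle F_{\omega(T)}(u,v)\rangle=1-(u^2-v^2)\sum_{m<N}Q_m(-v^2)\int_0^\infty\frac{h_m(\lambda)}{\lambda+u^2}\,d\lambda .
$$

The last integral is evaluated by Mehler's formula [21],

$$
\int_0^\infty\frac{P_{(i\kappa-1)/2}(1+2\lambda)}{\lambda+u^2}\,d\lambda=\frac{\pi\,P_{(i\kappa-1)/2}(2u^2-1)}{\cosh(\pi\kappa/2)} .
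$$

The integrals may be exchanged, since for $x\ge1$ one has $|P_{(i\kappa-1)/2}(x)|\le P_{-1/2}(x)\le1$, and $P_{-1/2}(x)=O(x^{-1/2}\ln x)$ at infinity. Using (4.6), we find

$$
\Phi^N_t(u,v)=1-4(u^2-v^2)\sum_{m<N}(2m+1)P_m(2v^2-1)\int_0^\infty\frac{a_N(m,\kappa)\,e^{-(\kappa^2+\varepsilon_m)t}}{\kappa^2+\varepsilon_m}P_{(i\kappa-1)/2}(2u^2-1)\,d\mu(\kappa).
\tag{4.9}
$$

This formula for $\langle D(v)/D(u)\rangle$ holds for $u\ge1$ and, both sides being polynomials in $v$, for all $v$. Generating functions of this kind were obtained for $N=\infty$ from the nonlinear $\sigma$-model in [10].

### C. The thick wire limit

Let $0<t<\infty$. By dominated convergence, (4.9) tends to

$$
1-4(u^2-v^2)\int_t^\infty G^S_s(v)\,G^M_s(u)\,ds,
$$

also when the time depends on $N$ and converges to $t$. For $0\le v\le1<u$, the bounds (2.3) and (4.5) show that this expression tends to zero as $t\downarrow0$. The integrand is positive, so the expression equals $\Phi_t(u,v)$.

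Thus (4.8) converges to (4.3). By continuity and the Stone–Weierstrass theorem, the constants and the products in (4.8) span a dense subspace of $C(\overline\Omega)$. The law of $\omega(T)$ therefore converges to a measure $\nu_t$, and Theorem 2(c) gives $\Xi_N\to\mathbb P_{\nu_t}$. By (4.5), $\nu_t(\{\infty\})=0$.

For $u=\cosh x$, the two-sided heat kernel bound of Davies and Mandouvalos [22] reads

$$
G^M_s(u)\asymp s^{-1}(1+x)(1+x+s)^{-1/2}\,e^{-x-x^2/4s}.
$$

Uniformly in $v\in[0,1]$, the kernel $G^S_s(v)$ is at most $C/s$ on $(0,t]$, and it is bounded below by a positive constant on $[t/2,t]$. Inserting these bounds in (4.2) gives, uniformly in $v\in[0,1]$,

$$
\ln\Phi_t(u,v)=-\frac{(\ln u)^2}{4t}+O(\ln u)\qquad(u\to\infty).
\tag{4.10}
$$

Since $\nu_t(\{g=0\})\le\Phi_t(u,1)$ for every $u>1$, this probability vanishes.

By Hölder's inequality and $F\le1$, the $\nu_t$-average of $\prod_iF_\omega(u_i,v_i)$ is at most $\prod_i\Phi_t(u_i,v_i)^{1/r}$. This is integrable by (4.10). We may therefore average (2.11) under the integral sign, which proves (b).

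It remains to show that $\gamma=0$. Put $u=1$ and $v\ge1$ in (4.9), and use $P_m(2v^2-1)\le(2v)^{2m}$. For large $N$,

$$
\langle D_{\omega(T)}(v)\rangle\le1+Cv^2\sum_{m\ge0}(2v)^{2m}e^{-2m^2t}\le\exp\big[C'(1+\ln^2v)\big].
$$

By Fatou's lemma, the same bound holds for $\int D_\omega(v)\,\nu_t(d\omega)$. On the other hand, $D_\omega(v)\ge e^{\gamma(v^2-1)}$. Letting $v\to\infty$ forces $\gamma=0$ almost surely. This proves (c). ∎

## V. Comparison of coupled cavities, Brownian motion and disordered lines

Consider first the system of [1]: two independent cavities with CUE scattering matrices of size $N+n$, joined by $n$ channels. Its total scattering matrix is isotropic. Its transmission matrix is $t_2(1-r_1'r_2)^{-1}t_1$, where $r_1'$ and $r_2$ are the $n\times n$ reflection matrices facing the contact, and

$$
t_1t_1^\dagger=1-r_1'r_1'^\dagger,\qquad t_2^\dagger t_2=1-r_2^\dagger r_2 .
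$$

For fixed $n\ge1$, these reflection matrices tend to zero in probability as $N\to\infty$. So $n$ transmission eigenvalues tend to one, and the others vanish. The phase shifts converge to the process (2.4) with $D(u)=u^{2n}$.

Consider next the $S$-Brownian motion started from two independent CUEs, which is also isotropic. By [1, Sec. II B], the functions (2.5) are eigenfunctions of its generator. In the time units used there,

$$
\langle\varphi_{\mathbf n|\mathbf m}\rangle=\exp\Big[-t\sum_i(\varepsilon_{n_i}-\varepsilon_{m_i})\Big]=\prod_ie^{-4N^2t(u_i^2-v_i^2)}.
$$

Insert this in (2.8), and let $4N^2t\to\gamma\in(0,\infty)$. The argument of Section II gives the process (2.4) with $D(u)=e^{\gamma(u^2-1)}$. This is the known crossover of [5], and it corresponds to the points of $\Omega$ with $T_1=0$.

The identification $t=(8N)^{-1}\ln(1+2n/N)$ proposed in [1] gives $\gamma=n$. By (3.2), it reproduces the form factor of the two cavities through order $\tau^2$. However, both the cavities and the wire have $T_1>0$ almost surely in the limit, the wire by Theorem 3(c). Theorem 2(c) therefore gives the following conclusion.

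**Corollary.** *The limiting phase shift law of two cavities joined by a fixed number $n\ge1$ of channels is singular with respect to every mixture of Brownian crossovers $2\times\mathrm{CUE}\to\mathrm{CUE}$. The same holds for the wire of Theorem 3 at every $0<t<\infty$.*

The three systems can be told apart by the tail of the form factor. For $g>0$ and $\tau>1$, Eq. (3.1) gives

$$
I(\tau)=\int_\tau^\infty b(\tau')\,d\tau'=\frac14\int_0^1dv\int_{2\tau-v}^{2\tau+v}F(u,v)\,du .
$$

For the wire, $F$ is replaced by $\Phi_t$, and (4.10) applies. As $\tau\to\infty$ we obtain:

| System | Mean of $D(v)/D(u)$ | Tail |
|---|---|---|
| Two cavities, $n$ channels | $(v/u)^{2n}$ | $I\sim(2\tau)^{-2n}/(4n+4)$ |
| $S$-Brownian motion | $e^{-\gamma(u^2-v^2)}$ | $\ln I\sim-4\gamma\tau^2$ |
| Disordered wire | $\Phi_t(u,v)$ | $\ln I\sim-(\xi/2L)\ln^2\tau$ |

## VI. Summary

For isotropic scatterers in the unitary class with finite limiting conductance, the local statistics of the phase shifts and the counting statistics of the transmitted charge determine each other. One direction is given by the Pfaffian kernel (2.4), and the other by the singularity (3.3) of the form factor. The processes $\mathbb P_\omega$ and their mixtures exhaust the possible local limits.

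The thick DMPK wire does pass from one CUE to two as $L/\xi$ grows, and Eqs. (4.2)–(4.4) describe the whole passage. At no intermediate length does it follow Dyson's Brownian motion. The two ensembles of [1] are nevertheless linked, since the wire's correlation functions are built from the product of their one-particle propagators.

We have not treated the orthogonal and symplectic classes, for which the determinantal formulas (2.5) and (2.8) are unavailable. Nor have we derived isotropy from a microscopic Hamiltonian, or obtained a rate of convergence in Theorem 2(b).

## Appendix: Large-$N$ behavior of the spherical functions

We prove the Lemma of Section II C. Write

$$
p_n(w)=P_n(1-2w)=\sum_{k\ge0}\frac{(-w)^k}{4^kk!^2}\prod_{l<k}(\varepsilon_n-\varepsilon_l),
\tag{A1}
$$

and let $c_m(q)$ be the coefficient of $p_m$ in the Legendre expansion of a polynomial $q$. Equation (A1) is a Newton series in $\varepsilon_n$. Inverting it by divided differences gives

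$$
c_m(w^k)=\frac{(-4)^kk!^2}{\prod_{l\le k,\,l\ne m}(\varepsilon_m-\varepsilon_l)}\quad(m\le k),\qquad c_m(w^k)=0\quad(m>k).
\tag{A2}
$$

**Reduction to one particle and one hole.** Let $\mathcal I_Tp_n$ be the polynomial of degree less than $N$ that interpolates $p_n$ at $T_1,\dots,T_N$, with derivatives at repeated nodes. Put $\psi_{nm}(T)=c_m(\mathcal I_Tp_n)$, which is a polynomial in $T$. The ratio of determinants in (2.5) equals $\pm\det[\psi_{n_im_j}(T)]$, with a sign independent of $T$.

For $k<N$, the coefficient of $w^k$ in (A1) is a polynomial of degree less than $N$ in $\varepsilon_n$. Lagrange interpolation in this variable gives

$$
\psi_{nm}(0)=\prod_{l<N,\,l\ne m}\frac{\varepsilon_n-\varepsilon_l}{\varepsilon_m-\varepsilon_l}.
\tag{A3}
$$

These coefficients also appear in [1, Sec. III A]. They equal $1/(\varepsilon_n-\varepsilon_m)$ times a function of $n$ and a function of $m$. Since $\varphi_{n|m}=\psi_{nm}(T)/\psi_{nm}(0)$ and $\varepsilon_n-\varepsilon_m=4N^2(u^2-v^2)$, part (i) follows.

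**Factorization of the gradient.** With square brackets denoting divided differences,

$$
\partial_{T_j}\mathcal I_Tp_n(w)=p_n[T_1,\dots,T_N,T_j]\prod_{i\ne j}(w-T_i).
$$

For distinct nodes this holds because both sides have degree less than $N$, vanish at $T_i$ for $i\ne j$, and equal $(p_n-\mathcal I_Tp_n)'(T_j)$ at $T_j$. It extends to all $T$ by continuity. Evaluating the constant at $T=0$ by (A1)–(A3), we obtain

$$
\partial_{T_j}\varphi_{n|m}=-(u^2-v^2)\ \alpha(T_1,\dots,T_N,T_j)\ \beta\big((T_i)_{i\ne j}\big),
\tag{A4}
$$

where

$$
\alpha(y_0,\dots,y_N)=\frac{p_n[y_0,\dots,y_N]}{p_n[0,\dots,0]},\qquad
\beta(y_1,\dots,y_{N-1})=\frac{c_m\big(\prod_i(w-y_i)\big)}{c_m(w^{N-1})} .
$$

We have $|\beta|\le1$ on the unit cube. To see this, put $\zeta=1-2w$, and expand $\prod_i(1-2y_i-\zeta)$ in powers of $\zeta$. Its coefficients are bounded in modulus by those of $(1+\zeta)^{N-1}$. All integrals $\int_{-1}^1\zeta^lP_m(\zeta)\,d\zeta$ are nonnegative. Hence $|c_m(\prod_i(w-y_i))|$ is at most its value for $y_i\equiv1$, which by parity equals $|c_m(w^{N-1})|$.

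For $\alpha$ we use the Hermite–Genocchi formula. With independent exponential variables $E_0,\dots,E_N$ of mean one, it reads

$$
\alpha(y)=\mathbb E\,J(Z),\qquad Z=\frac{\sum_iE_iy_i}{\sum_iE_i},\qquad J(z)=\frac{p_n^{(N)}(z)}{p_n^{(N)}(0)} .
$$

The function $J$ is a normalized Gegenbauer polynomial of degree $n-N$ and index $N+\frac12$. Equation (A1) and Laplace's integral [21] give

$$
J(z)=\sum_{k\ge0}\frac{(-z)^k}{k!}\prod_{i<k}\frac{\varepsilon_n-\varepsilon_{N+i}}{4(N+i+1)}
=\mathbb E\Big(1-2z+2i\sqrt{z(1-z)}\,X\Big)^{n-N},
\tag{A5}
$$

where $X$ has density proportional to $(1-X^2)^{N-1/2}$ on $[-1,1]$. The last bracket has squared modulus $1-4z(1-z)(1-X^2)$. In particular, $|J|\le1$ on $[0,1]$.

From now on $1+\delta\le u\le1/\delta$ and $N$ is large, so that $n-N\ge\delta N/2$. Constants may depend on $\delta$.

**Bounded conductance.** Let $g=\sum_jT_j\le M$. For $z=s/N$, the $k$-th term of the series (A5) is bounded by $(u^2s)^k/k!$. Hence $J(s/N)-e^{-(u^2-1)s}\to0$, uniformly for bounded $s\ge0$. The variable $\sum_iE_iy_i$ has mean at most $M+1$, and $\sum_iE_i/N\to1$ in probability. Since $|J|\le1$, we get, uniformly,

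$$
\alpha(y)=\mathbb E\,e^{-(u^2-1)\sum_iE_iy_i}+o(1)=\prod_i\frac1{1+(u^2-1)y_i}+o(1).
$$

Let $\mathsf e_k$ be the elementary symmetric polynomials. By (A2),

$$
\beta(y)=\sum_{k<N}(-1)^k\mathsf e_k(y)\rho_k,\qquad\rho_k=\prod_{l=N-k}^{N-1}\frac{(\varepsilon_l-\varepsilon_m)_+}{4l^2}.
$$

Each factor of $\rho_k$ is at most $(l+1)/l$, so $0\le\rho_k\le N/(N-k)\le k+1$. For fixed $k$, we have $\rho_k-(1-v^2)^k\to0$ uniformly in $m$. Since $\mathsf e_k(y)\le M^k/k!$, it follows that, uniformly,

$$
\beta(y)=\prod_i\big[1-(1-v^2)y_i\big]+o(1).
$$

Inserting these two products in (A4) gives exactly $\partial_{T_j}F_{\omega(T)}(u,v)$, up to a uniform $o(1)$. Both $\varphi_{n|m}$ and $F$ equal one at $T=0$, and the segment from $0$ to $T$ has $\ell^1$-length at most $M$. This proves (ii) for $g\le M$.

**Large conductance.** Separating the event $X^2>\frac12$ in (A5) gives

$$
|J(z)|\le e^{-(n-N)z(1-z)}+Ce^{-cN}\le e^{-\delta Nz/4}+e^{-\delta N(1-z)/4}+Ce^{-cN}.
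$$

Outside an event of probability $Ce^{-cN}$, we have $\sum_iE_i\le4N$. Therefore

$$
|\alpha(y)|\le\prod_i\frac1{1+\delta y_i/16}+\prod_i\frac1{1+\delta(1-y_i)/16}+Ce^{-cN}.
$$

With (A4) and $|\beta|\le1$, this yields, on the whole cube,

$$
|\partial_{T_j}\varphi_{n|m}|\le Ce^{-c\min(g,N-g)}.
\tag{A6}
$$

Let $\varphi_*$ be the value of $\varphi_{n|m}$ at $T=(\frac12,\dots,\frac12)$. On the convex slice $g=N/2$, the function differs from $\varphi_*$ by at most $CNe^{-cN/2}$. Any $T$ can be joined to this slice by moving all its coordinates in the same direction. Along such a path, $\ell^1$-length equals change in $g$. Integrating (A6) gives

$$
|\varphi_{n|m}(T)-\varphi_*|\le Ce^{-c'\min(g,N-g)}.
\tag{A7}
$$

Now average (A7) over the transmission eigenvalues of a CUE matrix. The mean of $\varphi_{n|m}$ is zero, since it is the Haar integral of a nontrivial character. The conductance has mean $N/2$ and variance $N^2/[4(4N^2-1)]\le1/12$ [1]. Chebyshev's inequality therefore gives $\varphi_*\to0$, uniformly in $n$ and $m$.

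For $M\le g\le N/2$ we conclude that $|\varphi_{n|m}|\le Ce^{-c'M}+o(1)$, while $F_{\omega(T)}\le(1+M\delta)^{-1}$ by (2.3). Letting $N\to\infty$ and then $M\to\infty$ completes the proof of (ii). ∎
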